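# LIMITS OF IMPROVEMENT UPON STEIN-TYPE ESTIMATING FUNCTIONS FOR LOCATION VECTORS

Claude

*Autonomous unpublished manuscript*

We ask how small the risk at the shrinkage target can be among all estimating functions that dominate the positive-part estimating function of Ohnishi and Yanagimoto (2003). The $p$ errors are independent, with a common even density whose score $s$ has a bounded derivative and makes $s(t)/t$ non-increasing for $t>0$. For standard normal errors the least risk is at least $2/e$ for every $p\ge3$. For every non-normal density of this class it is exponentially small as $p\to\infty$, although the positive-part function itself has risk of order $p$. The exponent lies between the two one-sided limits of a Kullback–Leibler minimization over location mixtures. These limits coincide in several cases, including all densities of infinite variance. The same results hold for the truncated positive-part function when the score stays away from its maximum at infinity. For Cauchy errors a risk of about $p/2$ can be reduced to $e^{-\kappa p+o(p)}$ and no further, where $0.042<\kappa<0.047$.

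*Key words and phrases*: Coulomb potential function, estimating function, James-Stein estimator, Kullback–Leibler divergence, location mixture, lower bound, preliminary test.

## 1. Introduction

The estimator of James and Stein (1961) can itself be improved upon. For normal errors, Kubokawa (1991) gave a generalized Bayes improvement, Shao and Strawderman (1994) improved upon the positive-part estimator, and Maruyama and Takemura (2025) obtained new sufficient conditions for dominance. In the opposite direction, Moore and Brook (1978) and Brown (1988) showed that such improvements cannot be found by comparing unbiased estimates of risk. Hansen (2015) computed efficiency bounds within a class of orthogonally equivariant minimax estimators. The conflict between doing well at one point and doing well everywhere was studied by Bickel (1983) and by Brown and Low (1996).

Ohnishi and Yanagimoto (2003), referred to below as OY, carried Stein-type estimation over to general location families. They measured an estimating function by its mean squared norm and improved upon the likelihood estimating function by means of the Coulomb potential. For independent errors they made two further improvements, by a positive part and by a truncation. Their theory includes the Cauchy distribution.

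This paper determines how much room for improvement they left at the shrinkage target. Let $\rho_p$ be the least risk at the target among all estimating functions that are at least as good as their positive-part function at every parameter value. Under the conditions of Section 2 we obtain the following picture.

| Errors | Risk of OY at the target | Least risk $\rho_p$ |
|---|---|---|
| standard normal | at most $2$ | at least $2/e$ |
| non-normal | of order $p$ | exponentially small in $p$ |
| Cauchy | $p/2+o(p)$ | $e^{-\kappa p+o(p)}$, $0.042<\kappa<0.047$ |

Thus the normal law is the only one in the class for which the Coulomb potential is within a constant factor of the optimum at the target. It is also the only one for which the optimum does not tend to zero. The non-normal results concern large $p$, but the dominance is exact and holds on the whole parameter space. We know of no earlier bounds on $\rho_p$ of either kind.

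Several ingredients are classical. The use of the empirical distribution of the coordinates comes from compound decision theory (Robbins, 1951; Jiang and Zhang, 2009), where risks are compared with that of an oracle up to a remainder. Our lower bound follows the change of measure in the Chernoff–Stein lemma. Our test is in the spirit of Hoeffding (1965), and its level is bounded by the conditioning argument of Csiszár (1984). The main new step is to make a preliminary test compatible with exact dominance. We construct a polynomially small improvement upon the function of OY, and show that it pays for the errors of the test at every parameter value, however remote.

Section 2 formulates the problem and states the two theorems. Section 3 proves the lower bound and studies the exponent. Section 4 constructs the auxiliary improvement, and Section 5 combines it with a test. Section 6 treats normal errors. Examples and an electrostatic interpretation are given in Section 7. Three technical lemmas are proved in the Appendix.

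## 2. Formulation of the problem

Let $p\ge3$, and let $x\in\mathbb R^p$ have the density $\prod_i f(x_i-\mu_i)$. We take the origin as the target. Set $s=-f'/f$ and $h(t)=s(t)/t$. Throughout we assume that

$$(2.1)\qquad f\text{ is positive, even and of class }\mathcal C^2,\quad h\text{ is non-increasing on }(0,\infty),\quad s'\text{ is bounded.}$$

This is condition (5.1) of OY with added smoothness. It holds for the normal, the logistic and all $t$ densities.

Write $h_0=h(0)=s'(0)$, $h_\infty=\lim_{t\to\infty}h(t)$, $I=\int s^2f$ and $\sigma^2=\int t^2f\le\infty$. Integrability of $f$ forces $h>0$, and monotonicity gives $s'\le h\le h_0$. From $\int tsf=1$ we obtain
$$\sigma^2\ge 1/I\ge 1/h_0,$$
where the first inequality is strict unless $f$ is normal. Moreover,

$$(2.2)\qquad \int e^{\theta s^2}f<\infty\quad\text{if }\theta>0\text{ and }2\theta h_\infty<1.$$

Indeed, $-(e^{\theta s^2}f)'=(1-2\theta s')se^{\theta s^2}f$, and $1-2\theta s'$ exceeds a positive constant for large $t$. Hence $|s|e^{\theta s^2}f$ is integrable, which gives (2.2).

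Put $S(x)=(s(x_1),\dots,s(x_p))^T$. As in OY, a measurable vector field $U$ defines the estimating function $S(x-\mu)-U(x)$, whose risk is
$$R(\mu,U)=E_\mu\|S(x-\mu)-U(x)\|^2 .$$
We say that $U$ *dominates* $B$ if $R(\mu,U)\le R(\mu,B)$ for all $\mu\in\mathbb R^p$. The field $U=S$ corresponds to the constant estimator $0$ and has zero risk at the target.

Let $n=p-2$ and $y=\|x\|^2$, and let $T_c$ denote truncation to $[-c,c]$. The field to be dominated is
$$B_i(x)=T_c\bigl(a(x)x_i\bigr),\qquad a(x)=\min\{h_0,\;n/y\},$$
where $c$ takes one of three values.

* $c=0$ gives the likelihood estimating function.
* $c=\infty$ gives the positive-part function $\boldsymbol G_S^+$ of OY (Proposition 5.2).
* $c=c_1:=\max s$ gives their truncated positive-part function $\tilde{\boldsymbol G}_S^+$ (Proposition 5.4). **In this case we assume that $\limsup_{t\to\infty}s(t)<c_1<\infty$**, which holds for all $t$ densities.

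In each case $B$ is $h_0$-Lipschitz and $\|B\|^2\le h_0n$. The quantity of interest is
$$\rho_p=\inf\{R(0,U): U\text{ dominates }B\}.$$
In the two subfamilies treated by OY the range of $s$ is a closed interval. Projecting each $U_i$ onto it never increases the loss. In those subfamilies, therefore, $\rho_p$ is unchanged if the estimating equation is required to have a root.

To describe the exponent, let $\mathcal Q$ be the set of mixtures $f*\nu$, where $\nu$ is a probability measure on $\mathbb R$. For a density $q$ put $D(q)=\int q\log(q/f)$ and $v(q)=\int t^2q$. Note that $v(q)\ge\sigma^2\ge1/h_0$ on $\mathcal Q$. Define
$$w=2s'-s^2,\qquad w_\alpha(t)=2\alpha\,1\{\alpha|t|<c\}-T_c(\alpha t)^2\quad(\alpha\ge0),\qquad g(u)=\int w(t)f(t-u)\,dt .$$
We will use the entropy inequality

$$(2.3)\qquad \int\varphi q\le D(q)+\log\int e^{\varphi}f .$$

By (2.2) and (2.3), $D(q)<\infty$ implies $s\in L^2(q)$. For such $q\in\mathcal Q$ we set, with $1/\infty=0$,
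$$\Gamma(q)=\int\bigl(w-w_{1/v(q)}\bigr)q .$$
Section 3 shows that $\Gamma(f*\nu)$ is the limiting advantage per coordinate of the constant estimator over $B$ when the $\mu_i$ are drawn from $\nu$. Finally, let
$$\kappa(\eta)=\inf\{D(q):q\in\mathcal Q,\ \Gamma(q)\le\eta\},\qquad \underline\kappa=\lim_{\eta\downarrow0}\kappa(\eta),\qquad \overline\kappa=\lim_{\eta\uparrow0}\kappa(\eta).$$

**THEOREM 2.1.** *Assume (2.1), and let $c$ be one of the three values above. If $c>0$, assume that $f$ is not normal. Then $R(0,B)/p\to\Gamma(f)>0$, whereas*
$$0<\underline\kappa\le\liminf_{p\to\infty}\frac{-\log\rho_p}{p}\le\limsup_{p\to\infty}\frac{-\log\rho_p}{p}\le\overline\kappa<\infty .$$
*Furthermore $\underline\kappa=\overline\kappa$, so that $\rho_p=\exp\{-\kappa(0)p+o(p)\}$, in each of the following cases:*

1. *$\sigma^2=\infty$;*
2. *$c=0$;*
3. *$c=\infty$ and $g(u)<0$ for some $|u|\le\sigma$.*

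In the remaining cases the two bounds agree unless the monotone function $\kappa(\cdot)$ jumps exactly at zero. We have not excluded this possibility. In case 1, $\Gamma(q)=\int wq$ does not depend on $c$. Dominating the best function of OY then costs nothing in the exponent, compared with dominating only the likelihood estimating function.

For standard normal errors, $R(\mu,U)$ is the mean squared error of $x-U(x)$, and the James-Stein estimator has risk $2$ at the origin.

**THEOREM 2.2.** *Let $x\sim\mathcal N_p(\mu,I_p)$ with $p\ge3$. Every estimator that dominates the James-Stein estimator has risk at least $2/e$ at the origin. In particular, $2/e\le\rho_p\le2$ for $c=\infty$.*

The assumptions of Theorem 2.1 are in force in Sections 3–5. The letters $C$ and $\delta$ denote positive constants that do not depend on $p$ or $\mu$ and may change from line to line.

## 3. A lower bound

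**PROPOSITION 3.1.** *We have $R(0,B)/p\to\Gamma(f)$ and $\rho_p\ge\exp\{-\overline\kappa p-o(p)\}$.*

PROOF. Let $q=f*\nu$ satisfy $D(q)<\infty$. Draw the $\mu_i$ independently from $\nu$, so that $x$ has the law $Q$ with density $\prod_i q(x_i)$. The posterior mean of $S(x-\mu)$ is $S_q(x)=(s_q(x_i))_i$, where $s_q=-q'/q\in L^2(q)$. The Bayes risk of any $U$ therefore satisfies the Pythagorean relationship

$$(3.1)\qquad E\,R(\mu,U)=E\|S(x-\mu)-S_q(x)\|^2+E_Q\|U-S_q\|^2 .$$

Put $\alpha=1/v(q)$, and define $\xi,\zeta\ge0$ by
$$\xi^2=\int\{T_c(\alpha t)-s_q\}^2q,\qquad \zeta^2=\int(s-s_q)^2q .$$
Integration by parts gives $\Gamma(q)=\xi^2-\zeta^2$.

We claim that $p^{-1}\sum_i\{B_i-T_c(\alpha x_i)\}^2\to0$ almost surely. If $v(q)<\infty$, this quantity is at most $\{a(x)-\alpha\}^2y/p$. If $v(q)=\infty$, it is at most $n^2/(py)$. Both bounds tend to zero because $y/p\to v(q)\ge1/h_0$. Since $\|B\|^2/p$ is bounded, the law of large numbers and uniform integrability give
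$$p^{-1}E_Q\|B-S_q\|^2\to\xi^2 .$$
Taking $q=f$ proves the first assertion.

Now suppose that $\Gamma(q)<0$. Fix $\xi<\xi'<\zeta'<\zeta$ and $\varepsilon>0$. If $U$ dominates $B$, then (3.1) and Markov's inequality give
$$Q\bigl(\|U-S_q\|\le\xi'\sqrt p\bigr)\ge1-\xi^2/\xi'^2-o(1)$$
uniformly in $U$. With $Q$-probability tending to one, we also have
$$\|S-S_q\|\ge\zeta'\sqrt p\qquad\text{and}\qquad \prod_i\frac{f(x_i)}{q(x_i)}\ge e^{-p\{D(q)+\varepsilon\}} .$$
Hence, for large $p$,
$$R(0,U)=E_Q\Bigl[\|S-U\|^2\prod_i\frac{f(x_i)}{q(x_i)}\Bigr]\ge\delta(\zeta'-\xi')^2p\,e^{-p\{D(q)+\varepsilon\}} .$$
The second assertion follows, since $\overline\kappa=\inf\{D(q):q\in\mathcal Q,\ \Gamma(q)<0\}$. □

A vanishing fraction of large coordinates can change $v(q)$, so we enlarge the minimization problem. For $q\in\mathcal Q$ with $D(q)<\infty$ and for $v\in[v(q),\infty]$, put $r=h_\infty\{v-v(q)\}$ if $h_\infty>0$, and $r=0$ if $h_\infty=0$. In the former case $v(q)<\infty$, because $s\in L^2(q)$. Define
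$$D(q,v)=D(q)+\frac r2,\qquad \Gamma(q,v)=\int wq-h_\infty r-\beta(q,v),$$
where $\beta(q,v)=\int w_{1/v}\,q$ for $c<\infty$ and $\beta(q,v)=1/v$ for $c=\infty$. Only pairs with $D(q,v)<\infty$ are considered. At $v=v(q)$ we recover $D(q)$ and $\Gamma(q)$. Lemma 1 in the Appendix gives

$$(3.2)\qquad \underline\kappa=\inf\{D(q,v):\Gamma(q,v)\le0\},\qquad \overline\kappa=\inf\{D(q,v):\Gamma(q,v)<0\},$$

and shows that the first infimum is attained if it is finite.

**PROPOSITION 3.2.** *We have $\Gamma(f)>0$ and $0<\underline\kappa\le\overline\kappa<\infty$. In cases 1–3 of Theorem 2.1, $\underline\kappa=\overline\kappa$.*

PROOF. If $D(q,v)=0$, then $q=f$ and $r=0$. For $c=\infty$ this gives $\Gamma(f,v)\ge I-1/\sigma^2>0$. For $c<\infty$ it gives $\Gamma(f,v)=\int\{s-T_c(t/v)\}^2f$. This is positive because $s\not\equiv0$ and, when $c=c_1$, $\limsup s<c_1$. Thus $\Gamma(f)>0$, and $\underline\kappa>0$ by attainment in (3.2).

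Next we find $u$ with $g(u)<0$. From $s'\le h_0$ we get $D(f(\cdot-u))\le h_0u^2/2$. Let $q=f*\mathcal N(0,\tau^2)$, so that $D(q)<\infty$ by convexity. Convolution does not increase Fisher information, so $\|s_q\|\le1/\tau$ in $L^2(q)$. Hence
$$\int wq=2\int ss_qq-\|s\|^2\le\|s\|\,(2/\tau-\|s\|).$$
For large $\tau$ we have $\|s\|^2\ge\int_1^2s^2q\ge\delta/\tau$, and the right-hand side is negative. Since $\int wq$ is an average of $g$, a suitable $u$ exists.

Put $q_0=f(\cdot-u)$. If $c$ is $0$ or $\infty$, then $\Gamma(q_0)\le g(u)<0$. If $c=c_1$, then $h_\infty=0$ and $\Gamma(q_0,\infty)=g(u)<0$. Therefore $\overline\kappa<\infty$.

Finally, let $q_\varepsilon=(1-\varepsilon)q+\varepsilon q_0$ for $q\in\mathcal Q$ with $D(q)<\infty$, where $|u|\le\sigma$ in case 3. We claim that

$$(3.3)\qquad \Gamma(q_\varepsilon)\le(1-\varepsilon)\Gamma(q)+\varepsilon g(u).$$

In cases 1 and 2, $\Gamma(q)=\int wq$ is linear, so (3.3) holds. In case 3, $\Gamma(q)=\int wq-1/v(q)$, and we may assume that $\alpha=1/v(q)>0$. Since $\alpha v(q_0)\le2$,
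$$1/v(q_\varepsilon)\ge2\alpha-\alpha^2v(q_\varepsilon)=(1-\varepsilon)\alpha+\varepsilon\alpha\{2-\alpha v(q_0)\}\ge(1-\varepsilon)\alpha,$$
which proves (3.3).

By (3.3), $\Gamma(q_\varepsilon)<0$ whenever $\Gamma(q)\le\varepsilon|g(u)|$. Convexity of $D$ then yields $\overline\kappa\le\underline\kappa+\varepsilon D(q_0)$. Let $\varepsilon\to0$. □

## 4. An auxiliary improvement

Let $N_M(x)$ be the number of indices $i$ with $|x_i|\le M$. The improvement below is small, but it is bounded from below at every $\mu$ by a probability that can be compared with the error of a test.

**PROPOSITION 4.1.** *Fix $M>0$. For all large $p$ there is a field $U_1$ with $\|U_1-B\|\le1$ and*
$$R(\mu,B)-R(\mu,U_1)\ge p^{-18}P_\mu(N_M\ge5)\qquad\text{for all }\mu\in\mathbb R^p .$$

PROOF. For a bounded field $V$ put $\ell(V)=E_\mu[\{S(x-\mu)-B\}\cdot V]$, so that

$$(4.1)\qquad R(\mu,B)-R(\mu,B+\varepsilon V)=2\varepsilon\ell(V)-\varepsilon^2E_\mu\|V\|^2 .$$

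If each $V_i$ is Lipschitz in $x_i$, integration by parts gives

$$(4.2)\qquad \ell(V)=E_\mu[\operatorname{div}V-B\cdot V].$$

Suppose first that $c>0$. Lemma 2 in the Appendix provides constants $\gamma>0$ and $L\ge h_0^{-1/2}$, and sets $F_i\subset\{y\le Cp^2\}$, such that for large $p$ and all $\mu$,

$$(4.3)\qquad F_i\supset\{L\le|x_i|\le L+1,\ y-x_i^2\le n/h_0\}\cup\{a(x)|x_i|\ge c\},$$

$$(4.4)\qquad E_\mu\bigl[\{|B_i|-\operatorname{sgn}(x_i)s(x_i-\mu_i)\}1_{F_i}\bigr]\ge\gamma P_\mu(F_i).$$

Set $\Omega=\{y\le n/h_0\}\cup\bigcup_iF_i$. Outside $\Omega$, the field $B$ is the Coulomb field $nx/y$. We construct three fields in turn.

*A gain on $\Omega$.* Let $\psi$ be a Lipschitz function that equals $\sinh\{(1+h_0L)t\}$ on $[-L,L]$ and vanishes outside $[-L-1,L+1]$. Since $|B_i|\le h_0|x_i|$, the quantity $\psi'(x_i)-B_i\psi(x_i)$ is at least $1$ for $|x_i|<L$. For $L<|x_i|<L+1$ it is at least $-C_1$, where $C_1>0$ is a constant. Define
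$$W_i=\psi(x_i)\,1\{y-x_i^2\le n/h_0\}-\gamma^{-1}(C_1+1)\operatorname{sgn}(x_i)\,1_{F_i}.$$
Apply (4.2) and (4.3) to the first term and (4.4) to the second. This gives
$$\ell(W)\ge\sum_i\bigl\{P_\mu(|x_i|\le L,\ y-x_i^2\le n/h_0)+P_\mu(F_i)\bigr\}\ge P_\mu(\Omega),$$
because $y\le n/h_0$ implies $|x_i|\le L$ for some $i$. Also $\|W\|^2\le Cp$, and $W$ vanishes unless $y\le Cp^2$. Hence $\|W\|^2\le Cp^5(1+y)^{-2}$.

*A radial gain.* For the field $-x/(1+y)^2$, the integrand in (4.2) is
$$\frac1{(1+y)^2}\Bigl\{B\cdot x-p+\frac{4y}{1+y}\Bigr\}.$$
Outside $\Omega$ we have $B\cdot x=p-2$, and $y\ge3$ for large $p$. The integrand is therefore at least $(1+y)^{-2}$ there. On $\Omega$ it is at least $-p$. Thus $X=-x/(1+y)^2+(p+1)W$ satisfies
$$\ell(X)\ge E_\mu(1+y)^{-2},\qquad \|X\|^2\le Cp^7(1+y)^{-2}.$$

*A gain from five coordinates.* For a set $J$ of five indices, let $x_J$ be $x$ with its other coordinates replaced by zero, and let $y_J=\|x_J\|^2$. For the field $2x_J/(1+y_J)^2$, the integrand in (4.2) is at least
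$$\frac{2(5+y_J)}{(1+y_J)^3}-\frac{2a(x)}{1+y_J}\ge\frac1{(1+y_J)^2}-a(x)^2\ge\frac1{(1+y_J)^2}-\frac{(n+h_0)^2}{(1+y)^2}.$$
Since $y_J\le y$, the field $V_J=2x_J/(1+y_J)^2+(n+h_0)^2X$ satisfies

$$(4.5)\qquad \ell(V_J)\ge E_\mu(1+y_J)^{-2},\qquad\|V_J\|^2\le Cp^{11}(1+y_J)^{-2}.$$

If $c=0$, then $B=0$ and (4.5) holds directly for $V_J=2x_J/(1+y_J)^2$.

Let $V$ and $\Phi$ be the averages of $V_J$ and $(1+y_J)^{-2}$ over all $J$. Then $\ell(V)\ge E_\mu\Phi$ and $\|V\|^2\le Cp^{11}\Phi$. Take $U_1=B+p^{-12}V$. For large $p$ we have $\|U_1-B\|\le1$, and by (4.1) the gain is at least $p^{-12}E_\mu\Phi$. On $\{N_M\ge5\}$ we have $\Phi\ge p^{-5}(1+5M^2)^{-2}$, which completes the proof. □

## 5. Improvement by a preliminary test

Let $d(x)$ be the Kolmogorov distance from the empirical distribution of $x_1,\dots,x_p$ to $\mathcal Q$, and put
$$\hat\Gamma(x)=\frac1p\sum_i\{w(x_i)-w_{a(x)}(x_i)\}.$$
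For positive constants $\eta$, $K$ and $M$, define
$$\mathcal E=\{d(x)<\eta,\ \hat\Gamma(x)\le\eta\},\qquad \mathcal A=\{\|S(x)\|^2\le Kp,\ N_M\ge10\}\setminus\mathcal E .$$
On $\mathcal E$ the data resemble a mixture under which the constant estimator has no clear advantage. Our field is

$$(5.1)\qquad U_*(x)=\begin{cases}S(x)&\text{if }x\in\mathcal A,\\ U_1(x)&\text{otherwise.}\end{cases}$$

**PROPOSITION 5.1.** *Fix $\eta$, $K$ and $M$. For all large $p$, $R(\mu,U_*)<R(\mu,B)$ at every $\mu\in\mathbb R^p$.*

PROOF. Write $z=x-\mu$, and let
$$\mathcal B=\mathcal A\cap\{\|S(z)-S(x)\|>\|S(z)-U_1(x)\|\}$$
be the event on which the test does harm. We first show that $P_\mu(\mathcal B)\le Ce^{-\delta p}$ uniformly in $\mu$.

Put $\Psi=S-B$ and $\Xi=\operatorname{div}\Psi(x)-S(z)\cdot\Psi(x)$. Each of the following events has probability at most $Ce^{-\delta p}$.

* $\{d(x)\ge\eta\}$. The mean of the empirical distribution has the density $p^{-1}\sum_if(\cdot-\mu_i)\in\mathcal Q$. Apply Hoeffding's inequality at its quantiles of orders $j/m$, where $m=\lceil4/\eta\rceil$.
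* $\{\|S(z)\|^2>K'p\}$, for a sufficiently large constant $K'$. This follows from (2.2).
* $\mathcal A\cap\{\Xi>\eta p/4\}$. The Lipschitz constant of $\Psi$ does not depend on $p$, and $\|\Psi\|^2\le2(K+h_0)p$ on $\mathcal A$. Lemma 3 bounds the probability by $\exp(-\theta\eta p/4+C\theta^2p)$, and we take $\theta$ small.

Since $x_i\,\partial a/\partial x_i\le0$, we have $2\operatorname{div}B-\|B\|^2\le\sum_iw_{a(x)}(x_i)$ almost everywhere. Consequently
$$\|S(z)-B\|^2-\|S(z)-S(x)\|^2=2\operatorname{div}\Psi+\|B\|^2-\|S(x)\|^2-2\Xi\ge p\hat\Gamma-2\Xi .$$
Suppose that $x\in\mathcal A$ and that none of the three events occurs. Then $\hat\Gamma>\eta$, so the last expression exceeds $\eta p/2$. Replacing $B$ by $U_1$ changes the left-hand side by at most $C\sqrt p$. Thus $x\notin\mathcal B$ for large $p$, and the bound on $P_\mu(\mathcal B)$ follows.

We also have
$$P_\mu(\mathcal B)\le P_\mu(N_M\ge10)\le P_\mu(N_M\ge5)^2 .$$
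To see the last inequality, inspect the coordinates in order and stop at the fifth one that lies in $[-M,M]$. The remaining coordinates are independent of those inspected, and must supply five more.

Hölder's inequality and the two bounds on $P_\mu(\mathcal B)$ now give
$$R(\mu,U_*)-R(\mu,U_1)\le E_\mu\bigl[(2\|S(z)\|^2+2Kp)1_{\mathcal B}\bigr]\le Cp\,P_\mu(\mathcal B)^{3/4}\le Cp\,e^{-\delta p/4}P_\mu(N_M\ge5).$$
For large $p$ this is smaller than the gain in Proposition 4.1, simultaneously for all $\mu$. □

**PROPOSITION 5.2.** *For every $0<k<\underline\kappa$ there are $\eta$, $K$ and $M$ such that $R(0,U_*)\le\exp\{-kp+o(p)\}$.*

PROOF. By (2.2), $P_0(\|S\|^2>Kp)\le e^{-kp}$ if $K$ is large. If $M$ is large, then for large $p$
$$P_0(N_M<10)\le2^pP_0(|x_1|>M)^{p-9}\le e^{-kp}.$$
We claim that, for some $\eta>0$, also $P_0(\mathcal E)\le e^{-kp}$ for all large $p$.

Otherwise the inequality fails along sequences $\eta=\eta_j\to0$ and $p=p_j\to\infty$. Divide the range $(0,1]$ of $1/(1+y/n)$ into $p$ equal intervals. Restricting $\mathcal E$ to a suitable one gives a permutation invariant event $\mathcal E_j$ with $P_0(\mathcal E_j)\ge e^{-kp}/p$.

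Let $q_j$ be the density of $x_1$ under $P_0(\cdot\mid\mathcal E_j)$. Superadditivity of the divergence from a product measure gives
$$pD(q_j)\le-\log P_0(\mathcal E_j)\le kp+\log p .$$
Moreover, $q_j$ is the conditional mean of the empirical distribution. For each $x\in\mathcal E_j$, choose the first member of a countable dense subset of $\mathcal Q$ that is within $\eta_j$ of that distribution. Averaging these choices shows that $q_j$ is within $\eta_j$ of $\mathcal Q$.

By Lemma 1(i), along a subsequence there is a limit pair $(q,v)$ with
$$D(q,v)\le k,\qquad v(q_j)\to v,\qquad \int wq_j\to\int wq-h_\infty r .$$
On $\mathcal E_j$, the variable $y/n$ is confined to an interval whose closure in $[0,\infty]$ contains its conditional mean $(p/n)v(q_j)$. By the choice of the intervals, $y/n\to v$ in $[0,\infty]$ uniformly on $\mathcal E_j$. Since $v\ge1/h_0$, we have $a(x)\to1/v$ uniformly there. It follows that
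$$E_0\Bigl[\frac1p\sum_iw_{a(x)}(x_i)\Bigm|\mathcal E_j\Bigr]\to\beta(q,v).$$
For $c<\infty$ this is a consequence of (A.1). For $c=\infty$ the average equals $2a(x)-a(x)^2y/p$, which tends uniformly to $1/v$. Therefore
$$\Gamma(q,v)=\lim_jE_0[\hat\Gamma\mid\mathcal E_j]\le0 .$$
By (3.2) this implies $\underline\kappa\le k$, a contradiction.

We have shown that $P_0(\mathcal A^c)\le3e^{-kp}$ for large $p$. The loss at $\mu=0$ vanishes on $\mathcal A$. By Hölder's inequality and (2.2), for every integer $m\ge2$,
$$R(0,U_*)=E_0\bigl[\|S-U_1\|^21_{\mathcal A^c}\bigr]\le C_m\,p\,P_0(\mathcal A^c)^{1-1/m}.$$
Since $m$ is arbitrary, the proposition follows. □

Propositions 3.1, 3.2, 5.1 and 5.2 together prove Theorem 2.1.

## 6. Normal case

We combine a differential inequality, in the manner of Hodges and Lehmann (1951), with a two-point bound of the kind used by Brown and Low (1996).

PROOF OF THEOREM 2.2. Let $U$ dominate the field $nx/y$. By convexity, averaging $O^TU(Ox)$ over orthogonal matrices $O$ preserves this dominance and does not increase $R(0,U)$. We may therefore assume that $U=\{n+\psi(y)\}x/y$ with $\psi$ measurable. Dominance then reads

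$$(6.1)\qquad 2E_\mu\bigl[(y-\mu\cdot x-n)\psi(y)/y\bigr]\ge E_\mu\bigl[\psi(y)^2/y\bigr],$$

and the right-hand side is finite for all $\mu$.

Let $\lambda=\|\mu\|^2$, and let $\pi_j$ be the Poisson probabilities with mean $\lambda/2$. We use the standard identities (James and Stein, 1961)
$$E_\mu\varphi(y)=\sum_j\pi_jE\varphi(\chi^2_{p+2j}),\qquad E_\mu[\mu\cdot x\,\varphi(y)]=\sum_j2j\,\pi_jE\varphi(\chi^2_{p+2j}),$$
together with $E[\varphi(\chi^2_{m+2})/\chi^2_{m+2}]=E\varphi(\chi^2_m)/m$. Put
$$H_j=E\psi(\chi^2_{n+2j}),\qquad H(\lambda)=\sum_j\pi_jH_j=E\psi(\chi_n^2(\lambda)).$$
By the Schwarz inequality,
$$\Bigl(\sum_j\pi_j|H_j|\Bigr)^2\le\sum_j\pi_j(n+2j)\cdot\sum_j\pi_j\frac{E\psi(\chi^2_{n+2j})^2}{n+2j}=(n+\lambda)E_\mu[\psi^2/y].$$
In particular, the series for $H$ converges absolutely for all $\lambda$ and may be differentiated term by term. The left-hand side of (6.1) equals $2\sum_j\pi_j(H_{j+1}-H_j)=4H'(\lambda)$. Hence
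$$4H'(\lambda)\ge H(\lambda)^2/(n+\lambda).$$
If $H(\lambda_0)>0$, then $1/H$ is positive on $[\lambda_0,\infty)$ and has derivative at most $-1/\{4(n+\lambda)\}$ there. This is impossible, so $H\le0$.

Set $\varphi(y)=y-n-\psi(y)$. Then
$$E\varphi(\chi^2_n(\lambda))=\lambda-H(\lambda)\ge\lambda,\qquad E\varphi(\chi_n^2)^2=nR(0,U).$$
The likelihood ratio of $\chi^2_n(\lambda)$ to $\chi^2_n$ is an average of normal likelihood ratios over the sphere of radius $\sqrt\lambda$ in $\mathbb R^n$. With $\omega$ and $\omega'$ independent and uniform on the unit sphere, its second moment is therefore
$$Ee^{\lambda\omega\cdot\omega'}=\sum_{j\ge0}\frac{\lambda^{2j}}{2^jj!\,n(n+2)\cdots(n+2j-2)}\le e^{\lambda^2/(2n)} .$$
The Schwarz inequality gives $\lambda^2\le nR(0,U)e^{\lambda^2/(2n)}$. Taking $\lambda^2=2n$ yields $R(0,U)\ge2/e$. The last assertion of the theorem holds because the positive-part estimator dominates the James-Stein estimator. □

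## 7. Examples and electrostatic views

*Example 7.1.* Consider the Cauchy density, which is Example 5.2 of OY with one degree of freedom. Here $\sigma^2=\infty$ and $I=1/2$. For all three values of $c$, Theorem 2.1 gives
$$R(0,B)=p/2+o(p),\qquad \rho_p=e^{-\kappa p+o(p)},\qquad \kappa=\inf\Bigl\{D(f*\nu):\int g\,d\nu\le0\Bigr\},$$
where
$$w(t)=\frac{4-8t^2}{(1+t^2)^2},\qquad g(u)=\frac{2(4-5u^2)}{(4+u^2)^2}.$$

For an upper bound, let $\nu$ put equal masses at $\pm u$ with $u^2=4/5$. Then
$$\frac{(f*\nu)(t)}{f(t)}=\frac{(1+t^2)(1+u^2+t^2)}{\{1+(t-u)^2\}\{1+(t+u)^2\}} .$$
Poisson's formula states that $\int\log\{(t-m)^2+b^2\}f(t-u)\,dt=\log\{(u-m)^2+(b+1)^2\}$ for $b>0$. It yields
$$\kappa\le D(f*\nu)=\log\frac{3+\sqrt5}5<0.047 .$$

For a lower bound, (2.3) gives $\kappa\ge-\log\int e^{-w/5}f$. Put $t=\tan(\phi/2)$, so that $\phi$ is uniform and $Y=w-\frac12=2\cos\phi+\frac32\cos2\phi$. We have $Y\ge-2$, $EY=0$, $EY^2=25/8$, $EY^3=9/2$ and $EY^4<22$. Taylor's formula gives $Ee^{-Y/5}<1.059$, and hence $\kappa>0.1-\log1.059>0.042$.

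*Example 7.2.* For the logistic density, $\sigma=\pi/\sqrt3>1.8$ and $w=8f-1$. Therefore
$$g(u)=\frac{8e^u\{(u-2)e^u+u+2\}}{(e^u-1)^3}-1,$$
and $g(1.8)<-0.02$. Case 3 applies, so the exponent for $\boldsymbol G_S^+$ is exactly $\kappa(0)$ for this density of finite variance.

The construction in Section 4 can be read in electrostatic terms. Let $u_C=\|x\|^{2-p}$ be the Coulomb potential. Outside $\Omega$, the integrand in (4.2) equals $\operatorname{div}(u_CV)/u_C$, so a gain is a positive charge for the field $u_CV$. For the radial correction $-x/(1+y)^2$ the flux of this field at infinity is zero. By Gauss's law, the positive charge outside $\Omega$ must be balanced by a negative charge inside. Green's formula can move this charge but cannot remove it. The negative charge is absorbed through (4.4), which is the only step of that construction that uses non-normality.

## Appendix

Lemma 1 is used in Sections 3 and 5, Lemma 2 in Section 4, and Lemma 3 in Section 5.

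**LEMMA 1.** (i) *Let $q_j$ be densities with $\limsup D(q_j)\le k<\infty$ whose Kolmogorov distance from $\mathcal Q$ tends to zero. Along a subsequence, $q_j$ converges weakly in $L^1$ to some $q\in\mathcal Q$, and*
$$v(q_j)\to v\ge v(q),\qquad D(q,v)\le k,\qquad\int wq_j\to\int wq-h_\infty r .$$
*If $c<\infty$, then for each $\alpha\ge0$,*

$$(\mathrm A.1)\qquad\lim_{\varepsilon\to0}\ \sup_j\int\sup_{\alpha'\ge0,\ |\alpha'-\alpha|\le\varepsilon}|w_{\alpha'}-w_\alpha|\,q_j=0 .$$

*If all $q_j$ lie in $\mathcal Q$, then $\Gamma(q_j)\to\Gamma(q,v)$.*

(ii) *If $D(q,v)<\infty$, there are $q_j\in\mathcal Q$ with $\limsup D(q_j)\le D(q,v)$ and $\Gamma(q_j)\to\Gamma(q,v)$.*

PROOF. (i) The ratios $q_j/f$ are uniformly integrable with respect to $f$. By the Dunford–Pettis theorem, a subsequence of $q_j$ converges weakly in $L^1$ to a density $q$. We may also assume that $v(q_j)\to v\in[v(q),\infty]$. Some mixtures $f*\nu_j$ converge in law to $q$. The $\nu_j$ are then tight, and hence $q\in\mathcal Q$.

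Note that $-\log f(t)=\{h_\infty/2+o(1)\}t^2$ as $|t|\to\infty$. The function $\tilde w=w+h_\infty^2t^2$ satisfies $\int e^{\theta|\tilde w|}f<\infty$ for every $\theta$. This follows from (2.2) if $h_\infty=0$, and from $\tilde w=o(t^2)$ otherwise. Apply (2.3) to $\varphi=\theta|\tilde w|1\{|t|>m\}$, and let first $m$ and then $\theta$ tend to infinity. The tails of $\int|\tilde w|q_j$ are thus uniformly small, so $\int\tilde wq_j\to\int\tilde wq$.

If $h_\infty=0$, this is the asserted limit, and $D(q)\le k$ by lower semicontinuity. If $h_\infty>0$, take $0<\theta<h_\infty/2$. Then (2.3) with $\varphi=\theta t^2$ shows that $v<\infty$, and the limit of $\int wq_j$ follows. Lower semicontinuity of the divergence from the density proportional to $e^{\theta t^2}f$ gives $D(q)-\theta v(q)\le k-\theta v$. Letting $\theta\uparrow h_\infty/2$ gives $D(q,v)\le k$.

The inner supremum in (A.1) is bounded and tends to zero for almost every $t$. Uniform integrability therefore gives (A.1). For $q_j\in\mathcal Q$ we obtain $\beta(q_j,v(q_j))\to\beta(q,v)$, from (A.1) if $c<\infty$ and directly if $c=\infty$. This proves the last assertion.

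(ii) If $v=v(q)$, take $q_j=q$. Otherwise $\sigma^2\le v(q)<\infty$, and the growth of $-\log f$ gives
$$D(f(\cdot-j))\le(h_\infty/2+\delta_j)j^2$$
for some $\delta_j\to0$ with $\delta_j\ge1/j$. If $v<\infty$, put $\varepsilon_j=\{v-v(q)\}/j^2$. If $v=\infty$, then $h_\infty=0$ and we put $\varepsilon_j=\delta_j^{-1/2}j^{-2}$. For large $j$ let
$$q_j=(1-\varepsilon_j)q+\varepsilon_jf(\cdot-j).$$
Then $q_j\to q$ in $L^1$ and $v(q_j)\to v$. Convexity gives $\limsup D(q_j)\le D(q,v)$, and part (i) completes the proof. □

The first half of the next proof is a quantitative form of the reflection argument in Lemmas 3 and 4 of OY.

**LEMMA 2.** *Suppose that $f$ is not normal, and that either $c=\infty$, or $c=c_1$ with $\limsup_{t\to\infty}s(t)<c_1$. There are constants $\gamma>0$, $L\ge h_0^{-1/2}$ and $C$ such that, for all large $p$, some sets $F_i\subset\{y\le Cp^2\}$ satisfy (4.3) and, for all $\mu$, (4.4).*

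PROOF. On the first set on the right-hand side of (4.3), $a(x)\to h_0$ uniformly as $p\to\infty$.

*The case $c=\infty$.* Choose $L\ge h_0^{-1/2}$ with $h(L/2)<h_0$, and let $F_i$ be that first set. The second set is empty. Condition on $|x_i|=t$ and on the other coordinates. Put $u=|\mu_i|$, $f_\pm=f(t\pm u)$ and $h_\pm=h(t\pm u)$. The conditional mean of $\operatorname{sgn}(x_i)s(x_i-\mu_i)$ is
$$b=\frac{(t-u)h_-f_-+(t+u)h_+f_+}{f_-+f_+}.$$
Since $f_-\ge f_+$ and $h_0\ge h_-\ge h_+>0$,
$$\begin{aligned}h_0t-b&=\frac{t\{f_-(h_0-h_-)+f_+(h_0-h_+)\}+u(f_-h_--f_+h_+)}{f_-+f_+}\\&\ge\tfrac12\{t(h_0-h_-)+u(h_--h_+)\}\ \ge\ \tfrac t4\{h_0-h(t/2)\}.\end{aligned}$$
The last step uses $h_-\le h(t/2)$ when $u\le t/2$, and $h_+\le h(t/2)$ when $u>t/2$. On $F_i$ we have $|B_i|=h_0t-o(1)$ uniformly. Thus (4.4) holds for large $p$ with $\gamma=L\{h_0-h(L/2)\}/8$.

*The case $c=c_1$.* Choose $t_0>0$ and $c'<c_1$ such that $s\le c'$ outside $[0,t_0]$. Consider an interval whose length lies between $2t_0$ and $4t_0$. At least half of it is outside $[0,t_0]$, and $f$ varies on it by a factor of at most $e^{4c_1t_0}$. By subdivision, every interval of length at least $2t_0$ satisfies

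$$(\mathrm A.2)\qquad\int(c_1-s)f\ge2\gamma\int f,\qquad\gamma=\tfrac14(c_1-c')e^{-4c_1t_0},$$

where both integrals are over that interval.

Fix the coordinates other than $x_i$, and put $y'=y-x_i^2$. The set of $t=|x_i|$ with $a(x)t\ge c_1$ is described by
$$t\ge c_1/h_0,\qquad c_1t^2-nt+c_1y'\le0 .$$
If it is empty, let the corresponding section of $F_i$ be empty. Otherwise it is an interval $[t_-,t_+]$, with $n/(2c_1)\le t_+\le n/c_1$ and $y'\le n^2/(4c_1^2)$. In that case let the section be $\{t_-\le|x_i|\le t_++2t_0\}$.

On $F_i$ we then have $y\le Cp^2$ and, for large $p$,
$$|B_i|\ge\frac{c_1t_+}{t_++2t_0}\ge c_1-\gamma .$$
Applying (A.2) to the two translates of $[t_-,t_++2t_0]$ by $\mp\mu_i$ proves (4.4). Finally take $L>\max\{c_1/h_0,\,h_0^{-1/2}\}$. For large $p$ the first set in (4.3) is contained in the second, which is contained in $F_i$. □

The change of variables in the last lemma is a familiar device in the study of log-gases; see Johansson (1998).

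**LEMMA 3.** *Let $\Psi:\mathbb R^p\to\mathbb R^p$ be $\Lambda$-Lipschitz, and put $\Xi=\operatorname{div}\Psi(x)-S(x-\mu)\cdot\Psi(x)$. For $0<\theta\le1/(2\Lambda)$,*
$$E_\mu\exp\bigl\{\theta\Xi-\theta^2\bigl(h_0\|\Psi\|^2/2+p\Lambda^2\bigr)\bigr\}\le1 .$$

PROOF. The map $x\mapsto x+\theta\Psi(x)$ is a bi-Lipschitz bijection, so
$$\int\prod_if\bigl(x_i-\mu_i+\theta\Psi_i(x)\bigr)\,\bigl|\det(I_p+\theta\nabla\Psi)\bigr|\,dx=1 .$$
Since $s'\le h_0$, we have $\log f(z+u)\ge\log f(z)-s(z)u-h_0u^2/2$. The eigenvalues of $\theta\nabla\Psi$ have modulus at most $\theta\Lambda\le1/2$, so
$$\log|\det(I_p+\theta\nabla\Psi)|\ge\theta\operatorname{div}\Psi-p\theta^2\Lambda^2 .$$
Substituting these two bounds into the integral proves the lemma. □
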